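\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Neural networks with diluted patterns at high storage:\\
exact free energy and a criterion for parallel retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Hopfield network of $N$ neurons storing $L\sim\alpha N$ patterns, whose entries are blank with probability $1-p$ and otherwise follow a centered sub-Gaussian law. For $p\to0$ and $Np\to\infty$ we determine the limiting free energy at every load and temperature, as a supremum over compound Poisson fields acting on the undiluted Gaussian network. A single constant of Khintchine type, attached to the law of the entries, decides whether there is an equilibrium phase in which order $1/p$ patterns are retrieved in parallel. For symmetric laws, Gaussian and binary included, there is no such phase, and the free energy is exactly that of the undiluted Gaussian network. For sufficiently skewed two-point laws the phase exists at small load and low temperature. The main tool is a property of the Parisi recursion for Ising spins: the second derivative of its solution is a mixture of centered Gaussian densities. As an application we solve the analogue network of Agliari, Asti, Barra, Burioni and Uguzzoni for every dilution exponent $0\le\theta<1$, and correct its predicted critical surface.
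\end{abstract}

\section{Introduction}

The Hopfield model \cite{hopfield} is the standard meeting point of statistical mechanics and associative memory. In the theory of Amit, Gutfreund and Sompolinsky \cite{AGS}, the retrieval of one pattern competes with the glassy noise produced by all the others. Blank entries change this competition. A pattern that involves a fraction $p$ of the neurons leaves the rest free, so that order $1/p$ patterns might be recalled at once. Such parallel retrieval was found at low storage in \cite{multi}. For symmetric entries it was then studied by replicas at sublinear load \cite{medium}, and at linear load with finite connectivity \cite{saturation}.

The regime of linear load and diverging connectivity was considered by Agliari, Asti, Barra, Burioni and Uguzzoni \cite{source}. They took Gaussian entries with $p\propto N^{-\theta}$, described the emergent graph, and proposed a replica symmetric free energy and a critical surface. They left the breaking of replica symmetry open, and named parallel retrieval as the reason for interest in the model.

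For undiluted patterns the free energy has recently been found. The Gaussian case is treated in \cite{openai,CCM,ABCHIM}. For binary patterns the limit was shown to exist in \cite{BD} and was identified by Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABCHIM}, whose work is the closest to ours. There, boundedly many patterns condense and act as an external field, while the rest can be replaced by Gaussian patterns. The solution of the Parisi equation is concave in the squared field, and so a single condensed pattern is optimal. When $p\to0$ the number of patterns that may condense diverges, and their field is infinitely divisible. Concavity in the squared field does not say whether such a field does better or worse than Gaussian noise.

In this paper we settle this question. We assume that the nonblank entries are centered and sub-Gaussian, that $p\to0$, and that $Np\to\infty$ at any rate.

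First, we obtain the limiting free energy at all loads and temperatures (Theorem~\ref{thm:formula}). The order parameter for retrieval is a measure, which counts patterns according to their overlap in units of $1/p$.

Next, we show that the second derivative of every solution of the Ising Parisi recursion is a mixture of Gaussians (Theorem~\ref{thm:mixture}). Two random external fields acting on the glass can therefore be compared through first absolute moments alone (Theorem~\ref{thm:comparison}).

This yields an exact criterion (Theorem~\ref{thm:criterion}). An equilibrium phase in which order $1/p$ patterns have overlaps bounded away from zero exists, at some load and temperature, if and only if a Khintchine constant $\kappa$ of the entries exceeds $\sqrt{2/\pi}$. Every symmetric law has $\kappa=\sqrt{2/\pi}$. Binary and Gaussian patterns, which have different free energies without dilution, thus have the same free energy when $p\to0$. Sufficiently skewed two-point laws have $\kappa>\sqrt{2/\pi}$, so parallel retrieval at linear load does not require finite connectivity.

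Finally, for the model of \cite{source} with $0\le\theta<1$, we obtain a Parisi formula and the exact surface of ergodicity breaking, which does not depend on $\theta$ (Corollary~\ref{cor:source}).

Section~2 defines the model and recalls what we use about the undiluted network. Section~3 analyses the patterns and the fields they generate. Section~4 computes the free energy and Section~5 compares external fields. Retrieval and criticality are treated in Section~6, and Section~7 concludes.

\section{The model}

Let $w$ be a real random variable with $\E w=0$, $\E w^2=1$ and $\E e^{tw}\le e^{Kt^2}$ for some $K$ and all real $t$. The pattern entries $\xi_i^\mu$, $i\le N$, $\mu\le L$, are independent, with law
\[
(1-p)\,\delta_0+p\,\mathrm{Law}(w),\qquad p=p_N\in(0,1].
\]
Throughout the paper
\begin{equation}\label{eq:standing}
L/N\to\alpha\in(0,\infty),\qquad k:=Np\to\infty .
\end{equation}
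The assumption $p\to0$ will be stated where it is used. For $\sigma\in\{-1,1\}^N$, a set $B$ of configurations and $\beta>0$, put
\[
m_\mu(\sigma)=\frac1k\sum_{i=1}^N\xi_i^\mu\sigma_i,\qquad
Z_N(B)=\sum_{\sigma\in B}\exp\Big(\frac{\beta k}{2}\sum_{\mu=1}^L m_\mu(\sigma)^2\Big).
\]
We write $Z_N$ for the sum over all configurations, $A_N=N^{-1}\log Z_N$ for the random pressure, and $\omega_N(B)=Z_N(B)/Z_N$ for the Gibbs measure. Parallel retrieval is measured by
\[
n_\varepsilon(\sigma)=p\,\#\{\mu:\ |m_\mu(\sigma)|\ge\varepsilon\}.
\]
The model of \cite{source} has Gaussian $w$ and a Hamiltonian normalized by $N^{1-\theta}$. If $\tilde\beta$ is its inverse temperature and $\gamma\in(0,2]$ its tuning parameter, then
\begin{equation}\label{eq:dictionary}
p=\frac{\gamma}{2N^\theta},\qquad \beta=\frac{\gamma\tilde\beta}{2}.
\end{equation}

The letters $g,g'$ denote standard Gaussians independent of everything else. Constants $C,c>0$ may depend on $\alpha,\beta$ and the law of $w$. ``With high probability'' refers to the disorder, as $N\to\infty$.

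Our reference system is the undiluted Gaussian network in a random field. Let $G$ be an $N\times L$ standard Gaussian matrix with rows $G_i$, and let $h_i$ be independent copies of a square integrable variable $h$, independent of $G$. Set
\[
\cG_{N,L}(h)=\frac1N\E\log\sum_\sigma\exp\Big(\frac{\beta}{2N}|G^{\mathsf T}\sigma|^2+\sum_i h_i\sigma_i\Big).
\]
We use three known results.

\medskip\noindent
(R1) \emph{The limit $\cG(h)=\lim_N\cG_{N,L}(h)$ exists and depends only on $\alpha$, $\beta$ and the law of $h$.} By the external-field theorem of \cite{openai}, the pressure of an Ising model with Haar eigenvectors converges to an explicit variational expression under the following conditions: the spectral law has a compactly supported limit, the extreme eigenvalues converge to its edges, and the empirical law of the fields converges in the Wasserstein distance $W_1$. These conditions hold almost surely given the spectrum of $GG^{\mathsf T}/N$ and the fields, and the pressures are uniformly integrable.

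\medskip\noindent
(R2) \emph{In zero field} \cite[Theorem 1.3]{ABCHIM},
\begin{multline}\label{eq:parisi}
\cG(0)=\log2+\sup_{r>0}\inf_\zeta\Big\{\alpha\Big(\log r-\frac{r^2-1}{2}\Big)+\phi(0,0)\\
+\frac\alpha2\int_0^1\Big(\frac1{\int_q^1\zeta([0,s])\,ds}-\frac1{1-q}\Big)dq\Big\}.
\end{multline}
Here $\zeta$ runs over probability measures with compact support in $[0,1)$, and
\[
-\partial_s\phi=\frac{\alpha\beta r^2}{2}\big(\partial_x^2\phi+\zeta([0,s])(\partial_x\phi)^2\big),\qquad\phi(1,x)=\log\cosh x .
\]
Moreover $\cG(0)\le\log2+\frac\beta2(\sqrt{2/\pi}+\sqrt\alpha)^2$ by \cite[Proposition 1.6]{ABCHIM}.

\medskip\noindent
(R3) \emph{If $\beta(1+\sqrt\alpha)<1$, then $\cG(0)$ equals the ergodic value} \cite{BG,BGGT}
\[
A_{\rm erg}=\log2-\frac\alpha2\log(1-\beta).
\]

The functionals $\cG_{N,L}$ are $1$-Lipschitz for $W_1$. The laws with $\E h^2\le R^2$ form a $W_1$-compact set, so the convergence in (R1) is uniform on this set.

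\section{Analysis of the patterns}

\subsection{Heavy and light patterns}

It is convenient to work with entries of unit variance. Put
\[
x_{i\mu}=\frac{\xi_i^\mu}{\sqrt p},\qquad
v_\mu(\sigma)=\frac1N\sum_i x_{i\mu}\sigma_i=\sqrt p\,m_\mu(\sigma),
\]
so that the Boltzmann weight is $\exp(\beta N|v|^2/2)$. We write $x_i$ for the row $(x_{i\mu})_\mu$. For every $T$ there is $C_T\ge1$ such that
\begin{equation}\label{eq:mgf}
\E e^{tx_{i\mu}}\le\exp\big(p(e^{Kt^2/p}-1)\big)\le e^{C_Tt^2}\qquad\text{for }|t|\le T\sqrt p .
\end{equation}
Call the pattern $\mu$ \emph{heavy} if $\ell_\mu:=N^{-1}\sum_i|x_{i\mu}|>2\sqrt p$, and \emph{light} otherwise. Since $|v_\mu|\le\ell_\mu$, a light pattern has $|m_\mu|\le2$ for all $\sigma$. Define
\[
\Delta=\sum_{\mu\ \rm heavy}\ell_\mu^2,\qquad
\Lambda^2=\max_\sigma\sum_{\mu\ \rm light}v_\mu(\sigma)^2 .
\]
There are at most $\Delta/(4p)$ heavy patterns.

\begin{lemma}\label{lem:apriori}
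There is a constant $\Lambda_0$ such that, with high probability,
\begin{equation}\label{eq:good}
\Lambda\le\Lambda_0,\qquad\Delta\le k^{-1/2}.
\end{equation}
The pressures $A_N$ are uniformly integrable.
\end{lemma}

\begin{proof}
We have $\E\ell_\mu\le\sqrt p$. Since $\E x_{i\mu}^4\le C/p\le CN$, we also have $\E(\ell_\mu-\E\ell_\mu)^4\le C/N^2$. For a heavy pattern, $\ell_\mu^2\le4(\ell_\mu-\E\ell_\mu)^4/p$. Hence $\E\Delta\le C/k$.

Fix $\sigma$. By \eqref{eq:mgf} and Chernoff's bound, $\PP(|v_\mu|>s)\le2e^{-cNs^2}$ for $0\le s\le2\sqrt p$. With a smaller $c$ this gives
\[
\E\exp\big(cNv_\mu^2\,\one\{|v_\mu|\le2\sqrt p\}\big)\le2 .
\]
Multiplying over $\mu$ and summing over $\sigma$, we get $\E e^{cN\Lambda^2}\le2^{N+L}$. Both claims follow, because $0\le A_N\le\log2+\beta(\Lambda^2+\Delta)/2$.
\end{proof}

\subsection{Retrieval profiles and field distribution}

A \emph{profile} is a finitely supported measure $\rho=\sum_j\lambda_j\delta_{t_j}$ on $\R\setminus\{0\}$, with $\lambda_j\ge0$. It stands for $\lambda_j/p$ patterns retrieved with amplitude $t_j$. The field that these patterns exert on a neuron is
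\[
h_\rho=\sum_jt_j\sum_{l=1}^{\mathcal N_j}w_{j,l},\qquad
V(\rho):=\E h_\rho^2=\int t^2\,\rho(dt),
\]
where $\mathcal N_j$ is Poisson with mean $\lambda_j$, the $w_{j,l}$ are copies of $w$, and all are independent.

At finite size, a vector $a\in\R^L$ defines a field and a profile,
\[
h(a)=x_1\cdot a,\qquad
\rho_a=p\sum_{\mu:\,a_\mu\ne0}\delta_{a_\mu/(\beta\sqrt p)},\qquad V(\rho_a)=|a|^2/\beta^2 .
\]
A Bernoulli and a Poisson variable of mean $p$ can be coupled so that their mean absolute difference is at most $p^2$. Doing this independently for each $\mu$, and using $\E w=0$, gives a coupling with
\begin{equation}\label{eq:poisson}
\E\big(h(a)-\beta h_{\rho_a}\big)^2\le p\,|a|^2 .
\end{equation}

The quantity that will govern retrieval is
\begin{equation}\label{eq:kappa}
\kappa=\kappa(w)=\sup_{\rho\ne0}\frac{\E|h_\rho|}{\sqrt{V(\rho)}} .
\end{equation}

\begin{lemma}\label{lem:kappa}
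Let $\rho,\rho'$ be profiles and $s\ge0$.
\begin{enumerate}
\item[(a)] $\E|h_\rho+sg|\le\kappa\sqrt{V(\rho)+s^2}$. In particular $\kappa\ge\sqrt{2/\pi}$.
\item[(b)] If $w$ is symmetric, then $\E|h_{\rho+\rho'}+sg|\le\E|h_\rho+\sqrt{V(\rho')}\,g'+sg|$. In particular $\kappa=\sqrt{2/\pi}$.
\item[(c)] If $w$ is a centered and normalized Bernoulli variable of parameter $f$, then $\kappa^2\ge2(1-f)/e$. Thus $\kappa>\sqrt{2/\pi}$ when $0<f<1-e/\pi=0.134\ldots$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s>0$, the fields of the profiles $\rho+n\delta_{s/\sqrt n}$ have variance $V(\rho)+s^2$ and converge in law to $h_\rho+sg$.

(b) As in Haagerup's work on the Khintchine inequality \cite{haagerup}, we use
\[
\E|X|=\frac2\pi\int_0^\infty\frac{1-\E\cos(yX)}{y^2}\,dy .
\]
For symmetric $w$,
\[
\E e^{iyh_{\rho'}}=\exp\Big(-\int\big(1-\E\cos(ytw)\big)\rho'(dt)\Big)\ge e^{-V(\rho')y^2/2}.
\]
Multiply this inequality by the characteristic function of $h_\rho+sg$, which is positive, and integrate.

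(c) Take $\rho=(2f)^{-1}\delta_1$. Then $h_\rho$ is proportional to $X=\mathcal N-\frac f{1-f}\mathcal N'$, with independent Poisson variables of means $\frac12$ and $\frac{1-f}{2f}$. We have $\E X^2=\frac1{2(1-f)}$, and Jensen's inequality gives $\E|X|\ge\E|\mathcal N-\frac12|=e^{-1/2}$.
\end{proof}

\section{The statistical mechanics analysis}

In this section we compute the pressure. We pass to a bipartite system, keep the condensed patterns as an external field, and replace the other patterns by Gaussian ones. This division follows \cite{ABCHIM}. Here the number of condensed patterns diverges, so the estimates must hold simultaneously for $e^{o(N)}$ choices of the condensed part. Define
\[
\cF(\rho)=\cG(\beta h_\rho)-\frac\beta2V(\rho),\qquad
\cF_N(a)=\cG_{N,L}(h(a))-\frac{|a|^2}{2\beta}.
\]

\begin{theorem}\label{thm:formula}
Assume \eqref{eq:standing} and $p\to0$. For every centered sub-Gaussian $w$ of unit variance and all $\alpha,\beta>0$, the pressure $A_N$ converges in $L^1$ to
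\[
A=\sup_\rho\Big\{\cG(\beta h_\rho)-\frac\beta2\int t^2\rho(dt)\Big\}.
\]
\end{theorem}

The assumption $p\to0$ enters only in Section~\ref{sec:limit}.

\subsection{The bipartite system and the Gaussian replacement}

For $S\subset\{1,\dots,L\}$, let $\nu_S$ be the law of a vector $u\in\R^L$ that vanishes on $S$ and has independent centered Gaussian coordinates of variance $\beta/N$ outside $S$. Then
\[
\int e^{Nv\cdot u}\,\nu_S(du)=e^{\beta N|v_{S^c}|^2/2},\qquad
e^{W(y)}:=\sum_\sigma e^{Nv(\sigma)\cdot y}=\prod_{i=1}^N2\cosh(x_i\cdot y).
\]
Let $W^S$ be obtained from $W$ by replacing the columns outside $S$ with those of $G$. If $a$ is supported in $S$, then
\begin{equation}\label{eq:identity}
\frac1N\E\log\int e^{W^S(a+u)}\nu_S(du)=\cG_{N,L-|S|}(h(a)).
\end{equation}
Removing a few Gaussian patterns has little effect: for every field $h$,
\begin{equation}\label{eq:dimension}
0\le\cG_{N,L}(h)-\cG_{N,L-j}(h)\le Cj/N .
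\end{equation}
Indeed, by Jensen's inequality the change in the log-partition function is at most the Gibbs average, in the larger system, of the $j$ removed terms. By exchangeability of the columns its expectation is at most $(j/L)\,\beta\,\E\|G\|^2/2$.

The threshold for condensation will be
\[
\tau=k^{1/8}N^{-1/2},\qquad\text{so that}\qquad N^{-1/2}\ll\tau\ll\sqrt p .
\]

\begin{lemma}\label{lem:lindeberg}
Let $S$ be deterministic, let $a$ be a deterministic vector supported in $S$, and let $\nu$ be a deterministic, finite, nonzero measure on vectors $u$ that vanish on $S$ and satisfy $\|u\|_\infty\le2\tau$. Then
\[
\Big|\E\log\int e^{W(a+u)}\nu(du)-\E\log\int e^{W^S(a+u)}\nu(du)\Big|\le CNk^{-1/8}.
\]
\end{lemma}

\begin{proof}
We replace one entry at a time, as in \cite{CH}. For $\mu\notin S$, the third derivative of the logarithm in $x_{i\mu}$ is a third cumulant of $\sigma_iu_\mu$, so it is bounded by $C\tau^3$. The first two moments of $x_{i\mu}$ are those of $g$, and $\E|x_{i\mu}|^3\le Cp^{-1/2}$. The total error is at most $CNL\tau^3p^{-1/2}\le CNk^{-1/8}$.
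\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
If $a=a_N$ is deterministic and has $o(N)$ nonzero coordinates, then $\E A_N\ge\cF_N(a)-o(1)$.
\end{proposition}

\begin{proof}
Let $S$ be the support of $a$, and put $u^\flat_\mu=u_\mu\one\{|u_\mu|\le\tau\}$. We have $\frac\beta2|v_S|^2\ge a\cdot v-|a|^2/(2\beta)$. Also
\[
\int e^{Nv\cdot u}d\nu_S=\prod_{\mu\notin S}\int\cosh(Nv_\mu u_\mu)\,d\nu_S\ge\int e^{Nv\cdot u^\flat}d\nu_S .
\]
Therefore
\[
Z_N\ge e^{-N|a|^2/(2\beta)}\int e^{W(a+u^\flat)}\nu_S(du).
\]
By Lemma~\ref{lem:lindeberg} we may replace $W$ by $W^S$ in the expected logarithm.

It remains to remove the truncation. Let $\langle\cdot\rangle$ be the probability measure proportional to $e^{W^S(a+u)}\nu_S(du)$. By Jensen's inequality,
\begin{equation}\label{eq:untruncate}
\log\int e^{W^S(a+u^\flat)}d\nu_S\ge\log\int e^{W^S(a+u)}d\nu_S-\sqrt N\,\|G\|\,\langle|u-u^\flat|\rangle .
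\end{equation}
The measure $\langle\cdot\rangle$ is a mixture, over $\sigma$, of Gaussians with covariance $(\beta/N)\,\mathrm{Id}$ and mean of norm at most $\beta\|G\|/\sqrt N$. Hence $\E\langle|u|^4\rangle\le C$. The law of $u$ under $\E\langle\cdot\rangle$ is invariant under rotations of $\R^{S^c}$, so $\E\langle u_\mu^4\rangle\le C/N^2$ and
\[
\E\langle|u-u^\flat|^2\rangle\le\tau^{-2}\sum_\mu\E\langle u_\mu^4\rangle\le Ck^{-1/4}.
\]
The last term in \eqref{eq:untruncate} thus has expectation $o(N)$. We conclude by \eqref{eq:identity} and \eqref{eq:dimension}.
\end{proof}

\subsection{Upper bound}

We attach a condensed part $a(\sigma)\in\R^L$ to each configuration. If $\mu$ is light and $\beta|v_\mu(\sigma)|>\tau$, let $a_\mu(\sigma)$ be $\beta v_\mu(\sigma)$ rounded toward zero to a multiple of $N^{-1/2}$. Otherwise let $a_\mu(\sigma)=0$. On the event \eqref{eq:good} we have $|a(\sigma)|\le R:=\beta\Lambda_0$.

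\begin{proposition}\label{prop:upper}
There is a deterministic sequence $\epsilon_N\to0$ such that, with high probability, all nonempty sets $B$ of configurations satisfy
\[
\frac1N\log Z_N(B)\le\max_{\sigma\in B}\cF_N(a(\sigma))+\epsilon_N .
\]
\end{proposition}

\begin{proof}
\emph{Counting.} Let $S(\sigma)$ consist of the support of $a(\sigma)$ and all the heavy patterns. On the event \eqref{eq:good}, the pair $(S(\sigma),a(\sigma))$ lies in the deterministic set $\mathcal K$ of pairs $(S,a)$ with
\[
|S|\le(R^2+1)Nk^{-1/4},\quad a\in N^{-1/2}\mathbb Z^S,\quad|a|\le R,\quad\|a\|_\infty\le2\beta\sqrt p .
\]
There are $e^{o(N)}$ choices of $S$. The integer vector $\sqrt Na$ has $\ell^1$ norm at most $R\sqrt{N|S|}=o(N)$, which leaves $e^{o(N)}$ choices of $a$. So $|\mathcal K|=e^{o(N)}$.

\emph{Linearization.} Work on \eqref{eq:good}, fix $\sigma$, and write $(S,a)=(S(\sigma),a(\sigma))$. We have
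\[
\frac\beta2|v_S|^2-a\cdot v+\frac{|a|^2}{2\beta}=\frac{|\beta v_S-a|^2}{2\beta}\le\frac{|S|}{2\beta N}+\frac{\beta\Delta}2=o(1).
\]
Let $U=\{u:\|u\|_\infty\le2\tau,\ |u|\le R+2\sqrt{\alpha\beta}\}$. Tilting $\nu_S$ by $e^{Nv\cdot u}$ shifts it by $\beta v_{S^c}$, a vector of norm at most $R$ with coordinates bounded by $\tau$. Moreover
\[
\nu_S(\|u\|_\infty\le\tau)\ge(1-o(1))^L,\qquad\nu_S(|u|>2\sqrt{\alpha\beta})\le e^{-cN}.
\]
So the tilted probability of $U$ is at least $e^{-o(N)}$. Uniformly in $\sigma$,
\[
e^{\beta N|v|^2/2}\le e^{o(N)-N|a|^2/(2\beta)}\int_Ue^{Nv\cdot(a+u)}\nu_S(du).
\]
Put $Y(S,a)=\int_Ue^{W(a+u)}\nu_S(du)$. Grouping the configurations by their pair $(S,a)$ gives
\begin{equation}\label{eq:grouped}
Z_N(B)\le e^{o(N)}\max_{\sigma\in B}\ e^{-N|a(\sigma)|^2/(2\beta)}\,Y(S(\sigma),a(\sigma)).
\end{equation}

\emph{Concentration.} Now fix a deterministic pair in $\mathcal K$, with no conditioning on the disorder. Let $Y_i$ be $Y$ with the factor $\cosh(x_i\cdot(a+u))$ deleted, and let $D_i=\log(Y/Y_i)\ge0$. For large $N$, the vectors $a+u$ in the integral have bounded norm and coordinates bounded by $2\beta\sqrt p$. By \eqref{eq:mgf}, the average of $e^{D_i}$ over the row $x_i$ is at most $C$, whatever the other rows are.

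Let $\E_i$ denote expectation given the first $i$ rows. Since $Y_i$ does not depend on $x_i$, the martingale increments of $\log Y$ are $d_i=\E_iD_i-\E_{i-1}D_i$. Hence $\E_{i-1}e^{|d_i|}\le C^2$, and Bernstein's inequality gives
\[
\PP(\log Y-\E\log Y>\epsilon N)\le e^{-c\epsilon^2N},\qquad0<\epsilon\le1 .
\]
By Lemma~\ref{lem:lindeberg}, \eqref{eq:identity} and \eqref{eq:dimension}, $\E\log Y\le N\cG_{N,L}(h(a))+CNk^{-1/8}$. A union bound over $\mathcal K$, with $\epsilon\to0$ slowly enough, and \eqref{eq:grouped} finish the proof.
\end{proof}

\subsection{The thermodynamic limit}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Since $p\to0$, the bound \eqref{eq:poisson} and the uniform convergence in (R1) give, for every fixed $R'$,
\begin{equation}\label{eq:uniform}
\sup_{|a|\le R'}|\cF_N(a)-\cF(\rho_a)|\to0 .
\end{equation}
Given $\rho=\sum_j\lambda_j\delta_{t_j}$, let $a$ have $\lfloor\lambda_j/p\rfloor$ coordinates equal to $\beta t_j\sqrt p$ for each $j$, and all other coordinates zero. Its support has size $O(N/k)$, and $\cF(\rho_a)\to\cF(\rho)$. Proposition~\ref{prop:lower} yields $\liminf\E A_N\ge A$. In particular $A$ is finite.

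Proposition~\ref{prop:upper} and \eqref{eq:uniform} give $A_N\le A+o(1)$ with high probability. By uniform integrability, $\E(A_N-A)_+\to0$. The two bounds together give convergence in $L^1$.
\end{proof}

\section{Comparison of external fields}

To locate the supremum in Theorem~\ref{thm:formula} we must compare $\cG$ at different fields, including deep in the glassy phase. We first find the structure of the Parisi recursion. We then transfer it to the network by changing the field one site at a time. Last, we show that a Gaussian field always costs more than it gains.

\subsection{The Parisi recursion and Gaussian mixtures}

For $z,t\ge0$ define
\[
T_{z,t}\Phi(x)=\frac1z\log\E\exp\big(z\Phi(x+\sqrt t\,g)\big),
\]
with $T_{0,t}\Phi(x)=\E\Phi(x+\sqrt t\,g)$. A \emph{Parisi function} is a function obtained from $\log\cosh$ by finitely many of these maps. No ordering of the exponents $z$ is required.

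\begin{theorem}\label{thm:mixture}
For every Parisi function $\Phi$ there is a probability measure $\chi$ on $(0,\infty)$ such that
\begin{equation}\label{eq:mixture}
\Phi(x)-\Phi(0)=\int\big(\E|x+sg|-\E|sg|\big)\,\chi(ds).
\end{equation}
Equivalently, $\Phi''/2$ is a mixture of centered Gaussian densities.
\end{theorem}

\begin{proof}
We use standard facts about completely monotone functions on $(0,\infty)$ \cite[Chapters 1 and 3]{SSV}. They are the Laplace transforms of positive measures. They are closed under sums, mixtures, products and finite pointwise limits. If $F$ and $H'$ are completely monotone and $H>0$, then $F\circ H$ is completely monotone.

Let $\cC$ be the convex cone of odd $C^1$ functions $\varphi$ on $\R$ such that $\varphi'(x)=F_\varphi(x^2)$ with $F_\varphi$ completely monotone. It contains the identity. It also contains $\tanh$, because
\[
\cosh^{-2}x=\prod_{j\ge1}\Big(1+\frac{x^2}{(j-\frac12)^2\pi^2}\Big)^{-2}.
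\]
The cone has three closure properties.

\emph{(i) Composition.} Let $\varphi,\psi\in\cC$ with $\psi\ne0$, and put $H(s)=\psi(\sqrt s)^2$. Then
\[
H'(s)=\psi'(\sqrt s)\,\frac{\psi(\sqrt s)}{\sqrt s}=F_\psi(s)\int_0^1F_\psi(y^2s)\,dy
\]
is completely monotone. So is $(\varphi\circ\psi)'(\sqrt s)=F_\varphi(H(s))F_\psi(s)$. Thus $\varphi\circ\psi\in\cC$.

\emph{(ii) Gaussian convolution.} The map $T_{0,t}$ commutes with differentiation and sends $e^{-\lambda x^2}$ to $(1+2\lambda t)^{-1/2}e^{-\lambda x^2/(1+2\lambda t)}$. So it preserves $\cC$.

\emph{(iii) Limits.} Suppose that $\varphi_n\in\cC$ converge pointwise to a $C^1$ function $\varphi$. The $\varphi_n$ are concave on $(0,\infty)$, so their derivatives converge there. Hence $\varphi\in\cC$.

Every Parisi function is even and has bounded derivatives of each positive order. Indeed, the derivatives of $T_{z,t}\Phi$ are polynomials in tilted averages of products of derivatives of $\Phi$, so the bounds are uniform in $t$. We show by induction that $\Phi'\in\cC$.

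Suppose that $\Phi'\in\cC$, and put $\varphi_t=(T_{z,t}\Phi)'$. It solves the Burgers equation
\[
\partial_t\varphi_t=\tfrac12\varphi_t''+z\varphi_t\varphi_t' .
\]
Consider the discrete step
\[
Q_\delta\varphi=T_{0,\delta}\big[\varphi\circ(\mathrm{id}+z\delta\varphi)\big],
\]
which preserves $\cC$ by (i) and (ii). Taylor's formula and the derivative bounds give
\[
\|Q_\delta\varphi_t-\varphi_{t+\delta}\|_\infty\le C\delta^2,
\]
with $C$ depending on $\Phi$ and $z$. For any bounded continuous $\psi$ we also have
\[
\|Q_\delta\psi-Q_\delta\varphi_t\|_\infty\le\big(1+z\delta\|\varphi_t'\|_\infty\big)\|\psi-\varphi_t\|_\infty .
\]
It follows that $Q_{t/n}^n\varphi_0\to\varphi_t$ uniformly as $n\to\infty$. By (iii), $\varphi_t\in\cC$. This completes the induction.

Thus $\Phi''$ is a positive mixture of the functions $e^{-\lambda x^2}$, $\lambda\ge0$. The boundedness of $\Phi(x)-|x|$ is preserved by the recursion, so $\int\Phi''=2$. In particular $\lambda=0$ carries no mass, and $\Phi''/2$ is a probability mixture of the densities of $sg$, $s>0$. The second derivative of $\E|x+sg|$ is twice that density. Integrating twice gives \eqref{eq:mixture}.
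\end{proof}

\subsection{Radial decomposition and interpolation of the fields}

As in \cite{CCM,ABCHIM}, we separate the radius of the Gaussian party. With $de$ the uniform probability on the unit sphere of $\R^L$, put
\begin{gather*}
\cS_{N,L}(r,h)=\frac1N\E\log\int\prod_{i=1}^N2\cosh(h_i+rG_i\cdot e)\,de,\\
I(r)=\frac{r^2}{2\beta}-\frac\alpha2-\frac\alpha2\log\frac{r^2}{\alpha\beta}.
\end{gather*}
There is $R_0=R_0(\alpha,\beta)$ such that, for every square integrable $h$ and every $R'\ge R_0$,
\begin{equation}\label{eq:laplace}
\cG(h)=\lim_{N\to\infty}\ \sup_{0<r\le R'}\{\cS_{N,L}(r,h)-I(r)\}.
\end{equation}
To see this, recall that given $\sigma$ the Gaussian party $u$ has mean $\beta G^{\mathsf T}\sigma/N$ and covariance $(\beta/N)\,\mathrm{Id}$. On the event $\|G\|\le(2+\sqrt\alpha)\sqrt N$, a ball of constant radius $R_0$ therefore carries at least half of the partition function, whatever the fields. The random quantity averaged in $\cS_{N,L}$ is $\|G\|/\sqrt N$-Lipschitz in $r$. Its variance is $O(1/N)$ by the Gaussian Poincar\'e and Efron--Stein inequalities, so it concentrates uniformly on $[0,R']$. Under $\nu_\emptyset$, the radius $|u|$ satisfies a large deviation principle with rate $I$. Laplace's method and uniform integrability give \eqref{eq:laplace}.

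We also need three standard facts from \cite{panchenko}. They concern the overlaps $q_{ll'}=e^l\cdot e^{l'}$ of replicas drawn from a random Gibbs measure on a unit sphere.

\medskip\noindent
(P1) Add to the Hamiltonian an independent term $s_N\sum_{j\ge1}2^{-j}b_j\mathsf g_j(e)$, where the $\mathsf g_j$ are independent centered Gaussian fields with covariance $(e\cdot e')^j$. Suppose that $s_N\to\infty$ and that $\E|\log Z-\E\log Z|=o(s_N^2)$ uniformly in $b\in[0,3]^{\mathbb N}$. Then the absolute error in each Ghirlanda--Guerra identity tends to zero on average over independent $b_j$ uniform in $[1,2]$. This is \cite[Theorem 3.2]{panchenko}. Its proof, written for the cube, uses only that the self-overlap is $1$.

\medskip\noindent
(P2) If a limit in law of overlap arrays satisfies the Ghirlanda--Guerra identities, then its off-diagonal part is a limit in law of the overlap arrays of finite Ruelle cascades with overlaps in $[0,1]$. See \cite{ultra} and \cite[Section 2.4]{panchenko}.

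\medskip\noindent
(P3) Let $(\mathsf v_\iota)$ be the weights of such a cascade, and let $X(\iota)$ be the centered Gaussian field whose covariance is the overlap. Then $t\mapsto\E\log\sum_\iota\mathsf v_\iota\cosh(t+rX(\iota))$ is a Parisi function \cite[Theorem 2.9]{panchenko}.

\begin{theorem}\label{thm:comparison}
Let $h,h'$ be square integrable, with
\begin{equation}\label{eq:order}
\E|h+sg|\le\E|h'+sg|\qquad\text{for all }s>0 .
\end{equation}
Then $\cG(h)\le\cG(h')$ for all $\alpha,\beta>0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mixture} and \eqref{eq:order},
\begin{equation}\label{eq:onesite}
\E\Phi(h)\le\E\Phi(h')\qquad\text{for every Parisi function }\Phi .
\end{equation}
The functions $\cS_{N,L}$ are uniformly Lipschitz in $r$. By \eqref{eq:laplace} it is enough to show, for each fixed $r$, that
\begin{equation}\label{eq:goal}
\limsup_N\big(\cS_{N,L}(r,h)-\cS_{N,L}(r,h')\big)\le0 .
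\end{equation}
Add the perturbation of (P1) with $s_N=N^{1/3}$. This changes $\cS_{N,L}$ by $O(N^{-1/3})$. Let $\langle\cdot\rangle_{n,b}$ be the perturbed Gibbs measure on the sphere in which site $n$ is deleted, the sites before $n$ carry copies of $h'$, and the sites after $n$ carry copies of $h$. For fixed $b$, put
\[
\Psi_{n,b}(t)=\E\log\langle\cosh(t+rG_n\cdot e)\rangle_{n,b},\qquad
D_{n,b}=\E\Psi_{n,b}(h)-\E\Psi_{n,b}(h').
\]
The function $\Psi_{n,b}$ is $1$-Lipschitz, so $|D_{n,b}|\le\E|h|+\E|h'|$. Changing the fields one at a time gives
\[
\cS_{N,L}(r,h)-\cS_{N,L}(r,h')=\frac1N\sum_{n=1}^N\E_bD_{n,b}+o(1).
\]

Suppose that \eqref{eq:goal} fails. Then there is $\delta>0$ and, along a subsequence, there are sites $n=n(N)$ with $\E_bD_{n,b}\ge2\delta$. The event $D_{n,b}\ge\delta$ has $b$-probability bounded away from zero. The log-partition function of $\langle\cdot\rangle_{n,b}$ has fluctuations $O(N^{1/2})=o(s_N^2)$, so (P1) applies. We can therefore choose $b=b(N)$ such that $D_{n,b}\ge\delta$ and the errors in the countably many identities with monomial test functions all tend to zero. Along a further subsequence the overlap array converges in law, and (P2) applies to its limit.

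We now identify the limit of $\Psi_{n,b}$. The logarithm is $1$-Lipschitz on $[1,\infty)$, and $G_n$ is independent of $\langle\cdot\rangle_{n,b}$. Replacing the Gibbs average by an average over $M$ replicas thus gives
\begin{equation}\label{eq:sampling}
\Big|\Psi_{n,b}(t)-\E\log\frac1M\sum_{l=1}^M\cosh(t+rX_l)\Big|\le\Big(\frac{\E\cosh^2(t+rg)}{M}\Big)^{1/2}.
\end{equation}
Given the overlaps, $(X_l)$ is centered Gaussian with unit variances and covariances $q_{ll'}$. The second term on the left is therefore the mean of a bounded continuous function of finitely many overlaps.

For a cascade with largest overlap $q_*$, such a vector is given by $X_l=X(\iota^l)+\sqrt{1-q_*}\,g_l$, with independent standard Gaussians $g_l$. By (P3), the bound \eqref{eq:sampling} then holds with $\Psi_{n,b}$ replaced by a Parisi function plus the constant $r^2(1-q_*)/2$. Since $M$ is arbitrary, (P2) shows that $\Psi_{n,b}$ converges pointwise, and that its limit is also a pointwise limit of Parisi functions plus constants. All these functions are $1$-Lipschitz. Dominated convergence and \eqref{eq:onesite} give $\lim D_{n,b}\le0$, a contradiction.
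\end{proof}

\subsection{The cost of a Gaussian field}

\begin{lemma}\label{lem:gaussian}
For every square integrable $h$ and every $s\ge0$,
\[
\cG(h+sg)-\frac{s^2}{2\beta}\le\cG(h)-\frac\alpha2\log\Big(1+\frac{s^2}{R_0^2}\Big).
\]
\end{lemma}

\begin{proof}
Regard the copies of $g$ as an extra column of $G$. The integral in $\cS_{N,L}(r,h+sg)$ then runs over a slice of the sphere of radius $r'=\sqrt{r^2+s^2}$ in $\R^{L+1}$. Rotating the slice does not change the expected logarithm, and the average of the rotated slices is the uniform measure on that sphere. By concavity of the logarithm,
\[
\cS_{N,L}(r,h+sg)\le\cS_{N,L+1}(r',h).
\]
Moreover $I(r)+s^2/(2\beta)=I(r')+\frac\alpha2\log(1+s^2/r^2)$. Apply \eqref{eq:laplace} to $h+sg$ with $R'=R_0$, and to $h$ with $R'=\sqrt{R_0^2+s^2}$.
\end{proof}

\section{Retrieval and critical behavior}

We now combine the last two sections. We first decide when order $1/p$ patterns condense, and then locate the breaking of ergodicity.

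\subsection{The criterion for parallel retrieval}

\begin{theorem}\label{thm:criterion}
Assume \eqref{eq:standing} and $p\to0$, and let $w$ be centered and sub-Gaussian with unit variance.
\begin{enumerate}
\item[(i)] Suppose that $\kappa=\sqrt{2/\pi}$, as holds for every symmetric $w$. Then, for all $\alpha,\beta>0$, the pressure is $A=\cG(0)$, given by \eqref{eq:parisi}. For every $\varepsilon>0$ there is $c>0$ such that, with high probability,
\[
\omega_N(n_\varepsilon\ge\varepsilon)\le e^{-cN}.
\]
\item[(ii)] Suppose that $\kappa>\sqrt{2/\pi}$, as holds for the skewed laws of Lemma~\ref{lem:kappa}(c). Then $A>\cG(0)$ on the nonempty open set of parameters
\begin{equation}\label{eq:region}
\beta\Big(\kappa^2-\frac2\pi-\sqrt{\frac{8\alpha}{\pi}}\Big)>2\log2 .
\end{equation}
Whenever $A>\cG(0)$, there are $\varepsilon,c,C>0$ such that, with high probability,
\[
\omega_N(\varepsilon\le n_\varepsilon\le C)\ge1-e^{-cN}.
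\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:kappa}(a), the fields $h=\beta h_\rho$ and $h'=\beta\sqrt{V(\rho)}\,g'$ satisfy \eqref{eq:order}. Theorem~\ref{thm:comparison} and Lemma~\ref{lem:gaussian} give
\begin{equation}\label{eq:gap}
\cF(\rho)\le\cG(0)-\frac\alpha2\log\Big(1+\frac{\beta^2V(\rho)}{R_0^2}\Big).
\end{equation}
Since $\cF(0)=\cG(0)$, we obtain $A=\cG(0)$.

On the event \eqref{eq:good} there are $o(1/p)$ heavy patterns. If $n_\varepsilon(\sigma)\ge\varepsilon$ and $N$ is large, at least $\varepsilon/(2p)$ light patterns have $|m_\mu|\ge\varepsilon$. Each of them has $|a_\mu(\sigma)|\ge\beta\varepsilon\sqrt p/2$, so $V(\rho_{a(\sigma)})\ge\varepsilon^3/8$. Proposition~\ref{prop:upper}, \eqref{eq:uniform} and \eqref{eq:gap} now give $N^{-1}\log Z_N(n_\varepsilon\ge\varepsilon)\le A-2c$ with high probability, for some $c>0$. Since $A_N\to A$ in probability, the claim follows.

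(ii) Keeping only the configuration $\sigma_i=\operatorname{sign}h_i$, with $\operatorname{sign}0=1$, gives $\cG(h)\ge\E|h|+\alpha\beta/2$. Multiplying the amplitudes of a profile $\rho$ by $t>0$, we get
\[
A\ge\frac{\alpha\beta}2+\beta t\,\E|h_\rho|-\frac{\beta t^2}2V(\rho).
\]
Optimizing over $t$ and $\rho$ yields $A\ge\beta(\kappa^2+\alpha)/2$. Under \eqref{eq:region} this exceeds the upper bound on $\cG(0)$ in (R2).

Now suppose that $A>\cG(0)$. Consider profiles $\rho_n$ with $V(\rho_n)\le\Lambda_0^2$ and $\int|t|^3d\rho_n\to0$. Every subsequence has a further subsequence along which $V(\rho_n)\to s^2$ for some $s\ge0$. Expanding the characteristic function shows that $h_{\rho_n}\to sg$ in law along it, and hence in $W_1$. By Lemma~\ref{lem:gaussian}, $\limsup\cF(\rho_n)\le\cG(0)$. Consequently there is $\delta>0$ such that
\begin{equation}\label{eq:diffuse}
V(\rho)\le\Lambda_0^2,\quad\int|t|^3d\rho\le\delta\qquad\Longrightarrow\qquad\cF(\rho)\le\frac{A+\cG(0)}2 .
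\end{equation}
On the event \eqref{eq:good}, let $n_\varepsilon(\sigma)<\varepsilon$. The profile $\rho_{a(\sigma)}$ is supported in $[-2,2]$, has $V\le\Lambda_0^2$, and gives mass at most $\varepsilon$ to $\{|t|\ge\varepsilon\}$. Its third absolute moment is thus at most $(\Lambda_0^2+8)\varepsilon$. Choose $\varepsilon$ so that this is at most $\delta$. By Proposition~\ref{prop:upper}, \eqref{eq:uniform} and \eqref{eq:diffuse}, $\omega_N(n_\varepsilon<\varepsilon)\le e^{-cN}$ with high probability. Finally, on \eqref{eq:good} every $\sigma$ satisfies $n_\varepsilon\le|v|^2/\varepsilon^2\le(\Lambda_0^2+1)/\varepsilon^2$.
\end{proof}

For symmetric $w$ the same argument says more. Lemma~\ref{lem:kappa}(b), Theorem~\ref{thm:comparison} and Lemma~\ref{lem:gaussian} give, for all profiles $\rho,\rho'$,
\[
\cF(\rho+\rho')\le\cF(\rho)-\frac\alpha2\log\Big(1+\frac{\beta^2V(\rho')}{R_0^2}\Big).
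\]
Removing any part of a profile therefore strictly increases $\cF$. In particular, no nonzero profile is even a local maximum with respect to its weights.

\subsection{The critical surface}

\begin{proposition}\label{prop:critical}
Under the assumptions of Theorem~\ref{thm:formula}, let $\beta<1$. Then $A=\cG(0)\le A_{\rm erg}$, whatever the value of $\kappa$. The equality $A=A_{\rm erg}$ holds if and only if $\beta\le1/(1+\sqrt\alpha)$.
\end{proposition}

\begin{proof}
For any Gibbs average, $\log\langle e^{h_i\sigma_i}\rangle\le h_i\langle\sigma_i\rangle+h_i^2/2$. Switching on independent centered fields one at a time gives $\cG(h)\le\cG(0)+\E h^2/2$. Hence $\cF(\rho)\le\cG(0)-\beta(1-\beta)V(\rho)/2$, and $A=\cG(0)$.

The rest concerns the undiluted model. Equality for $\beta\le1/(1+\sqrt\alpha)$ follows from (R3) and continuity in $\beta$. The converse is stated in \cite{CCM}, and can be read off \eqref{eq:parisi} as follows. At $\zeta=\delta_0$, the expression in braces has its unique maximum $A_{\rm erg}-\log2$ at $r_*^2=1/(1-\beta)$, and tends to $-\infty$ at both ends of $(0,\infty)$. Replacing $\delta_0$ by $\delta_q$ changes it by
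\[
\frac\alpha4\big(1-\alpha\beta^2r^4\big)q^2+O(q^3).
\]
If $\beta>1/(1+\sqrt\alpha)$, this is negative for a small fixed $q$, uniformly for $r$ near $r_*$. Therefore $\cG(0)<A_{\rm erg}$.
\end{proof}

\begin{corollary}\label{cor:source}
Consider the analogue network of \cite{source}, with $0\le\theta<1$ and $\gamma\in(0,2]$. For all $\alpha,\tilde\beta>0$, its pressure converges in $L^1$ to \eqref{eq:parisi} evaluated at $\beta=\gamma\tilde\beta/2$, and the bound of Theorem~\ref{thm:criterion}(i) on $n_\varepsilon$ holds. The pressure leaves the ergodic value exactly on the surface
\[
\tilde\beta_c=\frac{2}{\gamma\,(1+\sqrt\alpha)} .
\]
\end{corollary}

\begin{proof}
For $0<\theta<1$, use \eqref{eq:dictionary}, Theorem~\ref{thm:criterion}(i) and Proposition~\ref{prop:critical}.

For $\theta=0$, note that $h(a)$ is centered Gaussian given the positions of the blanks, with a variance of mean $|a|^2$. By concavity of the square root, \eqref{eq:order} holds for $h=h(a)$ and $h'=|a|g'$. Theorem~\ref{thm:comparison} and Lemma~\ref{lem:gaussian} give
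\[
\cF_N(a)\le\cG(0)-\frac\alpha2\log\big(1+|a|^2/R_0^2\big)+o(1),
\]
uniformly for $|a|\le R$. This replaces \eqref{eq:uniform} and \eqref{eq:gap}. Propositions~\ref{prop:lower} (with $a=0$) and~\ref{prop:upper} do not require $p\to0$, so we conclude as before.
\end{proof}

The surface predicted in \cite{source} is $1/\tilde\beta_c=\sqrt{\gamma/2}\,N^{\theta/2}(1+\sqrt\alpha)$. It agrees with Corollary~\ref{cor:source} only without dilution. That calculation represents the number of links as a product of two site counts. This amounts to keeping a fully connected block with a fraction $\sqrt p$ of each party. The effective inverse temperature of such a block is $\tilde\beta\sqrt{\gamma/2}\,N^{\theta/2}$, which accounts for the difference.

\section{Conclusions and outlooks}

We have solved the Hopfield model at linear load for centered sub-Gaussian entries of vanishing density and diverging connectivity. The uncondensed patterns behave as an undiluted Gaussian network, and the condensed ones exert a compound Poisson field on it. Since the response of a spin in the glass is a mixture of Gaussians, this field can beat Gaussian noise only if the Khintchine constant \eqref{eq:kappa} exceeds its Gaussian value. Symmetric entries never achieve this, and they all lead to the Parisi formula \eqref{eq:parisi}. Sufficiently skewed two-point entries do achieve it, and at small load and low temperature they sustain order $1/p$ nonvanishing overlaps at once.

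These statements concern equilibrium and the scale $1/p$. They do not exclude the retrieval of $o(1/p)$ symmetric patterns, which would not affect the free energy, and they do not describe the dynamics. In the skewed case we have shown that the overlaps are bounded away from zero, and it remains to find the optimal profile. The finite connectivity regime $\theta=1$ lies outside \eqref{eq:standing}. It would also be useful to characterize directly the laws with $\kappa>\sqrt{2/\pi}$, since these are exactly the sparse codes of the present class that allow parallel retrieval at equilibrium.

\end{document}
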